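# A Short Convergence Proof for Asynchronous Distributed Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem for ASAPP, the asynchronous pose graph optimization (PGO) algorithm of Tian, Koppel, Bedi and How. We measure the effect of delay in a single mean-square norm over the whole run. In this norm, stale gradients have a small relative error, and the theorem follows as it does for inexact gradient descent. The argument needs no Lyapunov function, no estimate on the communication graph, and no independence between the delays and the updating robot. It gives the original rate, with the same constant, on a range of stepsizes that contains the original one. It also closes two gaps in the original analysis.

## I. Introduction

In distributed PGO, a team of robots estimates its trajectories from relative pose measurements. In ASAPP [1], each robot takes Riemannian gradient steps on its own trajectory, using whichever copies of its neighbors' poses it last received. The main theorem of [1] states that, under bounded delay and for an explicit range of stepsizes $\gamma$, one of the first $K$ iterates has expected squared gradient norm at most $2n(f(x^0)-f^\star)/(\gamma K)$. Here $n$ is the number of robots.

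The proof in [1] follows the delay error through the communication graph. It splits the error over edges, bounds each edge by a Lipschitz estimate, and applies Cauchy–Schwarz over neighbors and past iterations. The resulting descent lemma contains a double sum, which is then removed by nested conditional expectations, a degree count and two exchanges of summation.

In this work, we avoid these steps by using the fact that the PGO cost is quadratic in the ambient space. If $Q$ is its Hessian, a missed step $s$ changes the Euclidean gradient by the fixed vector $Qs$, and the updating robot sees one uniformly random block of this vector. The identity that relates a random block of the gradient to the full gradient therefore controls the delay error too.

**Contributions.** We prove [1, Theorem 1] from this one identity, the triangle inequality, and the inequality that defines the Lipschitz constant $L$. The complete proof is in Appendices A and B. The factor $2\Delta/n$ in the stepsize condition, where $\Delta$ is the maximum degree, improves to $1/n$. Separately, we prove that the constants in the theorem exist (Appendix C), a fact that [1] imports from earlier work.

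### Preliminaries on Riemannian Optimization

We follow [2]. Let $\mathcal M$ be a submanifold of a Euclidean space $\mathcal E$ with the Frobenius inner product. The Riemannian gradient $\operatorname{grad}f(x)$ is the orthogonal projection of $\nabla f(x)$ onto $T_x\mathcal M$. A retraction is a smooth map $(x,\xi)\mapsto\operatorname{Retr}_x(\xi)$ from the tangent bundle to $\mathcal M$ with $\operatorname{Retr}_x(0)=x$ and $\mathrm D\operatorname{Retr}_x(0)=\mathrm{id}$. On a product manifold, projections and retractions act factor by factor. On a Euclidean factor, $\operatorname{Retr}_p(\xi)=p+\xi$.

## II. Related Work

### A. Distributed and Parallel PGO

Tian et al. [3] analyze synchronous block-coordinate descent for PGO using the Lipschitz-type condition of Boumal et al. [4]. ASAPP [1] extends this line of work to delayed communication. More recently, Sonawalla et al. [5] and Shin et al. [6] propose other distributed solvers that also run asynchronously. We know of no later proof of the ASAPP theorem itself.

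### B. Asynchronous Parallel Optimization

The bounded-delay model goes back to Bertsekas and Tsitsiklis [7]. Avron et al. [8] and Liu and Wright [9] write a stale read as the current iterate minus the missed steps. Completing the square in the descent inequality, so that a negative term can absorb the delay error, is standard and appears in Lian et al. [10] and in [1]. We use both ideas.

The closest work to ours is that of Cheung et al. [11] on convex coordinate descent in Euclidean space. They overestimate the error so that it can be averaged over the current coordinate, and they tolerate delays of order $\sqrt n$. Our Lemma 1 uses this idea. Their short analysis assumes that the values read do not depend on the chosen coordinate. Their general analysis treats a harder timing model than ours and uses a mutual recursion.

Sun et al. [12] allow non-convex costs and block-dependent delays. They use a Lyapunov function with a weighted history and a tuned parameter. Their stepsize is of order $1/(LB)$ for delay $B$, which does not cover the range in [1] when $\Delta/n$ is small. For linear systems, Carson and Ma [13] combine the mean-square triangle inequality with a martingale decomposition and a modified error function.

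Treating a delay as an operator of bounded gain on whole signals is the small-gain approach from control theory; see Kao and Lincoln [14]. The individual tools we use are thus known. Our contribution is to combine them so that the delay analysis of ASAPP takes two displayed lines.

## III. Problem Formulation

Let $(V,E)$ be a pose graph with measurements $(\widetilde R_{uv},\widetilde t_{uv})$ and weights $w_R,w_t>0$.

**Problem 1 (PGO and its rank-restricted relaxations).** Minimize

$$
f(x)=\sum_{(u,v)\in E} w_R\|Y_v-Y_u\widetilde R_{uv}\|^2+w_t\|p_v-p_u-Y_u\widetilde t_{uv}\|^2
\tag{P}
$$

over $x=(Y_v,p_v)_{v\in V}$. For PGO, each pose lies in $\mathrm{SO}(d)\times\mathbb R^d$. For the rank-$r$ relaxation, it lies in $\mathrm{St}(d,r)\times\mathbb R^r$, where $\mathrm{St}(d,r)=\{Y\in\mathbb R^{r\times d}:Y^\top Y=I_d\}$.

The poses are divided among $n$ robots, so $x=(x_1,\dots,x_n)\in\mathcal M=\mathcal M_1\times\dots\times\mathcal M_n$. A subscript $i$ denotes the block of robot $i$. Two robots are neighbors if a measurement joins their poses. We write $\mathrm N(i)$ for the neighbors of $i$, $\Delta\ge1$ for the maximum degree, and $\rho=\Delta/n$.

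Every residual in (P) is linear in $x$. Hence

$$
f(x)=\tfrac12\langle x,Qx\rangle,\qquad \nabla f(x)=Qx,
\tag{1}
$$

for a positive semidefinite operator $Q$ on $\mathcal E$. Its operator norm $C=\|Q\|$ is the Lipschitz constant of $\nabla f$.

## IV. Convergence Analysis

### A. Global View of the Algorithm

We analyze Algorithm 1 of [1], in which $k$ counts the updates of all robots. Fix $x^0\in\mathcal M$ and $\gamma>0$, and set $x^k=x^0$ for $k<0$.

> **Algorithm 1 (ASAPP).** For $k=0,1,\dots$:
>
> 1. Draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 2. Read $\hat x^k_j=x_j^{k-B_k(j)}$ for $j\in\mathrm N(i_k)$, and put $\hat x_j^k=x_j^k$ for all other $j$.
> 3. Compute $\eta^k=\operatorname{grad}_{i_k}f(\hat x^k)$.
> 4. Set $x^{k+1}_{i_k}=\operatorname{Retr}_{x^k_{i_k}}(-\gamma\eta^k)$ and leave the other blocks unchanged.

Non-neighbors do not affect $\eta^k$, so it is the local gradient used in [1]. The *past* at iteration $k$ consists of the indices and delays of all earlier iterations. It determines $x^0,\dots,x^k$. The delays $B_k(j)$ may depend on the past and on $i_k$.

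### B. Sufficient Conditions for Convergence

We state the results here and prove them in the appendix.

**Assumption 1 (Bounded delay).** All delays satisfy $B_k(j)\in\{0,\dots,B\}$.

Each $x^k$ then takes finitely many values, so all expectations over a finite horizon are finite.

**Assumption 2 (The constants $\alpha$ and $L$).** We have $L\ge C$, and at every iterate $x=x^k$, for all $\xi\in T_x\mathcal M$,

$$
\|\operatorname{Retr}_x(\xi)-x\|\le\alpha\|\xi\|,
\tag{2}
$$

$$
f(\operatorname{Retr}_x(\xi))\le f(x)+\langle\operatorname{grad}f(x),\xi\rangle+\tfrac L2\|\xi\|^2 .
\tag{3}
$$

This assumption only names the constants in the theorem of [1]. There, Lemma 1 introduces $L$, and the appendix defines $\alpha$ by (2) and takes $L\ge C$. Both inequalities are asserted there on all of $\mathcal M$, while we need them only at the iterates. Proposition 1 below shows that such constants always exist.

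For a random sequence $u=(u^k)_{k\geq0}$ and a horizon $K\ge1$, define

$$
\|u\|_K=\Big(\mathbb E\sum_{k=0}^{K-1}\|u^k\|^2\Big)^{1/2}.
$$

Let $g^k=\operatorname{grad}_{i_k}f(x^k)$ be the direction that robot $i_k$ would compute from current information.

**Lemma 1 (Delay is a relative error).** *Under Assumption 1 and (2),*

$$
\|g-\eta\|_K\le\frac{\alpha BC\gamma}{\sqrt n}\,\|\eta\|_K .
$$

Gradient descent tolerates a relative error $\theta$ when $\theta^2\le1-L\gamma$. This gives the stepsize condition in the theorem.

**Theorem 1 (Global convergence of ASAPP).** *Let $f^\star$ be a lower bound for $f$ on $\mathcal M$. Suppose that Assumptions 1 and 2 hold and that*

$$
\tfrac1n\,\alpha^2B^2L^2\gamma^2+L\gamma\le1 .
\tag{4}
$$

*Then, for every $K\ge1$,*

$$
\min_{0\le k<K}\mathbb E\|\operatorname{grad}f(x^k)\|^2
\le\frac1K\sum_{k=0}^{K-1}\mathbb E\|\operatorname{grad}f(x^k)\|^2
\le\frac{2n\,(f(x^0)-f^\star)}{\gamma K}.
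\tag{5}
$$

*Almost surely, $\operatorname{grad}f(x^k)\to0$, so every accumulation point is first-order critical.*

*In particular, these conclusions hold for $0<\gamma\le\bar\gamma$ whenever*

$$
2\rho\,\alpha^2B^2L^2\bar\gamma^2+L\bar\gamma\le1,
\tag{6}
$$

*for example with*

$$
\bar\gamma=\frac{\sqrt{1+8\rho\alpha^2B^2}-1}{4\rho\alpha^2B^2L}\quad(B>0),
\qquad\bar\gamma=\frac1L\quad(B=0).
\tag{7}
$$

The bound (5) under (6) is [1, Theorem 1].

**Proposition 1 (The constants exist).** *There are $\alpha,\beta>0$, depending only on the retraction, such that (2) and*

$$
\|\operatorname{Retr}_x(\xi)-x-\xi\|\le\beta\|\xi\|^2
\tag{8}
$$

*hold for all $x\in\mathcal M$ and $\xi\in T_x\mathcal M$. Let*

$$
L\ge\max\Big\{\sqrt n\,C,\ \ \alpha^2C+2\beta\sqrt{2Cf(x^0)}\Big\}.
\tag{9}
$$

*Under Assumption 1 and (4), every realization satisfies $f(x^k)\le f(x^0)$ for all $k$, and Assumption 2 holds.*

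**Remark 1.** We compare these statements with [1] on three points.

*Relation with the maximum degree.* The proof in [1] uses the identity $\sum_i\sum_{j\in\mathrm N(i)}a_j=2\sum_ja_j$. The left side actually equals $\sum_j|\mathrm N(j)|\,a_j$. With this correction, that proof gives (6) with $\Delta^2/n$ in place of $2\rho$, which is more restrictive when $\Delta\ge3$ and $B>0$. Theorem 1 establishes the range stated in [1] for every graph.

*Relation with problem smoothness.* In general, no single $L$ satisfies (3) on all of $\mathcal M$, because translations are unbounded. Take one edge $(u,v)$ with $\widetilde t_{uv}\ne0$, and move only $Y_u$, along a tangent vector $\xi$ with $\xi\widetilde t_{uv}\neq0$. After scaling $\xi$ up, the vector $z=(\operatorname{Retr}_{Y_u}(\xi)-Y_u-\xi)\widetilde t_{uv}$ is nonzero. The remainder that (3) must bound is $-2w_t\langle p_v-p_u,z\rangle$ plus terms independent of the translations, so it is unbounded above.

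This is why Assumption 2 is stated along the run. The choice (9) does not depend on $B$, $\gamma$ or $K$. It is conservative, since the term $\sqrt n\,C$ gives up the factor $1/n$ in (4) in order to control every realization. Theorem 1 applies equally to any smaller $L$ that satisfies Assumption 2.

*Relation with general pairwise costs.* In [1], Problem 1 is also written as $f=\sum f_{ij}(x_i,x_j)+\sum h_i(x_i)$, with the first sum over neighboring robots. Suppose the terms are not quadratic, but $\nabla f$ is $C$-Lipschitz. Then Theorem 1 holds with $\rho$ in place of $1/n$ in (4), which still covers (6). Appendix D gives the one change needed.

## V. Conclusion

We proved the convergence theorem of ASAPP by showing that, over a whole run, bounded delay is a relative gradient error of size at most $\alpha BC\gamma/\sqrt n$. Applied to a single realization, the same estimate keeps the iterates in a sublevel set, where the required Lipschitz constant exists. We leave open whether the term $\sqrt n\,C$ can be removed from (9).

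## Appendix

Inside $\|\cdot\|_K$, we denote a sequence by its $k$-th term. If each $v^k\in\mathcal E$ is determined by the past at iteration $k$, then averaging over $i_k$ gives

$$
\|v^k_{i_k}\|_K=\frac1{\sqrt n}\,\|v^k\|_K .
\tag{10}
$$

### A. Proof of Lemma 1

Let $s^k=x^{k+1}-x^k$, which is zero for $k<0$. Each step changes a single block, so the read $\hat x^k$ either contains that step or misses it. By Assumption 1, $x^k-\hat x^k$ is therefore the sum of some of the steps $s^{k-1},\dots,s^{k-B}$.

Since $\hat x^k_{i_k}=x^k_{i_k}$, the vectors $g^k$ and $\eta^k$ are the projections of $(Qx^k)_{i_k}$ and $(Q\hat x^k)_{i_k}$ onto the same tangent space. Hence

$$
\|g^k-\eta^k\|\le\big\|\big(Q(x^k-\hat x^k)\big)_{i_k}\big\|\le\sum_{b=1}^B\big\|(Qs^{k-b})_{i_k}\big\| .
\tag{11}
$$

The right side no longer involves the delays at iteration $k$, and $Qs^{k-b}$ is determined by the past. The triangle inequality for $\|\cdot\|_K$ and (10) give

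$$
\|g-\eta\|_K\le\sum_{b=1}^B\big\|(Qs^{k-b})_{i_k}\big\|_K
=\frac1{\sqrt n}\sum_{b=1}^B\|Qs^{k-b}\|_K
\le\frac{BC}{\sqrt n}\,\|s\|_K .
\tag{12}
$$

The last step holds because shifting $s$ by $b$ only drops terms from $\|s\|_K^2$. Finally, $\|s^k\|\le\alpha\gamma\|\eta^k\|$ by (2). ∎

### B. Proof of Theorem 1

Apply (3) at $x^k$, with $\xi$ equal to $-\gamma\eta^k$ in block $i_k$ and zero elsewhere:

$$
\begin{aligned}
\frac2\gamma\big(f(x^k)-f(x^{k+1})\big)
&\ge2\langle g^k,\eta^k\rangle-L\gamma\|\eta^k\|^2\\
&=\|g^k\|^2+(1-L\gamma)\|\eta^k\|^2-\|g^k-\eta^k\|^2 .
\end{aligned}
\tag{13}
$$

Lemma 1, $C\le L$ and (4) give $\|g-\eta\|_K^2\le(1-L\gamma)\|\eta\|_K^2$. Summing (13) over $0\le k<K$ and taking expectations therefore yields

$$
\frac2\gamma\big(f(x^0)-f^\star\big)\ge\|g\|_K^2=\frac1n\sum_{k=0}^{K-1}\mathbb E\|\operatorname{grad}f(x^k)\|^2 ,
$$

where the equality is (10) again. This proves (5).

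Letting $K\to\infty$ shows that $\sum_k\|\operatorname{grad}f(x^k)\|^2$ has finite expectation, so its terms tend to zero almost surely. Condition (6) implies (4) for $0<\gamma\le\bar\gamma$ because $1/n\le2\rho$, and the values (7) satisfy (6) with equality. ∎

### C. Proof of Proposition 1

The first two steps follow the argument of [4] for compact manifolds.

*Retraction.* Consider a factor $\mathrm{SO}(d)$ or $\mathrm{St}(d,r)$. The tangent vectors with $\|\xi\|\le1$ form a compact set, on which Taylor's theorem gives (2) and (8) with uniform constants. For $\|\xi\|\ge1$, they hold with constants $\delta$ and $\delta+1$, where $\delta$ is the diameter of the factor. On a Euclidean factor they hold with constants $1$ and $0$. Taking the largest constants and summing squares over the factors gives (2) and (8) on $\mathcal M$.

*Inequality (3) on the sublevel set.* Suppose $f(x)\le f(x^0)$, and put $s=\operatorname{Retr}_x(\xi)-x$. Since $Q$ is positive semidefinite, $\|Qx\|^2\le C\langle x,Qx\rangle\le2Cf(x^0)$. Since $\xi$ is tangent, $\langle\operatorname{grad}f(x),\xi\rangle=\langle Qx,\xi\rangle$. By (1), (2), (8) and (9),

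$$
\begin{aligned}
f(x+s)-f(x)-\langle\operatorname{grad}f(x),\xi\rangle
&=\langle Qx,s-\xi\rangle+\tfrac12\langle s,Qs\rangle\\
&\le\Big(\beta\sqrt{2Cf(x^0)}+\tfrac12\alpha^2C\Big)\|\xi\|^2\le\tfrac L2\|\xi\|^2 .
\end{aligned}
$$

*The iterates stay in the sublevel set.* Fix a realization, and suppose inductively that $f(x^k)\le f(x^0)$ for all $k<K$. Then (13) holds for $0\le k<K$. Repeat (12) without the expectation, using $\|v_{i_k}\|\le\|v\|$ in place of (10). This gives

$$
\sum_{k=0}^{K-1}\|g^k-\eta^k\|^2\le\alpha^2B^2C^2\gamma^2\sum_{k=0}^{K-1}\|\eta^k\|^2\le(1-L\gamma)\sum_{k=0}^{K-1}\|\eta^k\|^2 ,
$$

where the second inequality uses $C^2\le L^2/n$ and (4). Summing (13) now gives $f(x^K)\le f(x^0)$, which completes the induction. Thus (3) holds at every iterate, and $L\ge C$ by (9). ∎

### D. Proof for General Pairwise Costs

Only steps taken by neighbors of $i_k$ appear in $x^k-\hat x^k$. If $\nabla f$ is $C$-Lipschitz, we may therefore replace (11) by

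$$
\|g^k-\eta^k\|\le C\|x^k-\hat x^k\|\le C\sum_{b=1}^{\min(B,k)}\mathbf 1\{i_k\in\mathrm N(i_{k-b})\}\,\|s^{k-b}\| .
$$

Given the past, each indicator equals one with probability at most $\rho$. The triangle inequality, as in (12), then gives

$$
\|g-\eta\|_K\le\sqrt\rho\,BC\,\|s\|_K\le\sqrt\rho\,\alpha BC\gamma\,\|\eta\|_K .
$$

Appendix B applies with this bound in place of Lemma 1 and with $\rho$ in place of $1/n$ in (4). ∎
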